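# A Short Proof of the Interpretability Trichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much machinery is needed to show that a concept which decision trees approximate at *some* depth rate is approximated at constant depth? Bressan, Cesa-Bianchi, Esposito, Mansour, Moran, and Thiessen (2024) proved this when the splits come from a VC class, and obtained logarithmic depth for arbitrary classes. Their argument uses the minimax theorem and two applications of uniform convergence for the first bound, and a separate analysis of top-down tree boosting for the second. We prove their full trichotomy in about a page, with one construction for both bounds. The proof needs no minimax theorem, no uniform convergence, and no tail bound beyond Markov's inequality. Its only input from VC theory is a counting lemma, which we also prove. A short example shows that logarithmic depth can be necessary, answering a question from the same paper.

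**Keywords:** interpretability, decision trees, boosting, VC dimension

## 1. Introduction

One way to explain a classifier $c$ is to approximate it by a shallow decision tree whose splits come from a class $\mathcal H$ of simple hypotheses. One would expect the required depth to grow at many different rates as the error $\varepsilon$ tends to zero. Bressan et al. (2024) showed that the possibilities are very limited. Suppose that some function of $\varepsilon$ bounds the depth under every distribution, even if only below a threshold that depends on the distribution. Then depth $O(\log(1/\varepsilon))$ suffices uniformly. If $\mathcal H$ has finite VC dimension, constant depth suffices.

Their proof reaches these two conclusions by different routes. Ours obtains the second from the first.

> **A vote of logarithmically many shallow trees is accurate. Over a VC class, a constant number of the same voters is enough.**

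### 1.1 Contributions

**One elementary proof for both rates (Section 5).** We keep the opening reduction of Bressan et al. and replace what follows it.

| Task | Bressan et al. (2024) | This paper |
|---|---|---|
| Bounded depth at a fixed accuracy | Mixture of hard distributions | The same argument |
| Logarithmic depth | Top-down tree boosting, a surrogate loss, two imported lemmas | One reweighting recurrence |
| A distribution over voters | Minimax theorem | The trees already built |
| Constantly many voters | VC bound for trees, duality, uniform convergence | One swapping argument and a pattern count |
| Passing from a sample to the distribution | Uniform convergence again | Not needed |

Two choices account for the savings. First, we reweight the data distribution itself, so we never sample from the domain. Second, when thinning the vote, we ask an auxiliary sample of voters to be *unanimously* correct at a point. This is exponentially unlikely, but still likely enough for a contradiction, and no concentration estimate is needed.

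**Optimality of the rates (Section 6).** We exhibit a pair $(c,\mathcal H)$ whose optimal depth rate is $\log_2(1/\varepsilon)$ up to an additive $1$. Thus the constant rate does not extend to all classes.

## 2. Related Work

To our knowledge, the proof of Bressan et al. (2024) is the only previous proof of the trichotomy. Its logarithmic bound builds on Kearns and Mansour (1999) and Takimoto and Maruoka (2003). Its constant bound parallels the sample compression scheme of Moran and Yehudayoff (2016). The definitions below, Step 1 of our proof, the stacking of trees into a majority vote, and the example for case (2) all come from Bressan et al.

The closest precedent for our overall plan is the work of Hanneke, Kontorovich, and Sadigurschi (2019). In sample compression, they replace the minimax theorem by boosting to a supermajority and then subsampling the voters. Transferred directly to the present setting, that method would leave both uses of uniform convergence in place.

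Our Step 2 is the standard exponential-weights analysis of boosting (Freund and Schapire, 1997; Schapire et al., 1998). It is run on the underlying distribution, as in boosting by filtering (Freund, 1995). Step 3 is a shortened form of double sampling (Vapnik and Chervonenkis, 1971; Haussler and Welzl, 1987; Blumer et al., 1989). Alon et al. (2023) also control aggregations by counting the joint values of base hypotheses. We claim none of these techniques as new. Our contribution is the short proof assembled from them, including the shortcut in Step 3.

## 3. Preliminaries and Notation

Let $X$ be a measurable space, $c\subseteq X$ a measurable concept, and $\mathcal H$ a family of measurable subsets of $X$. No other measurability assumption is needed. We identify sets with their indicator functions. The VC dimension $\mathrm{VC}(\mathcal H)$ is the supremum of the sizes of finite sets on which $\mathcal H$ realizes every labeling.

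A *tree* is a finite binary decision tree whose internal nodes query members of $\mathcal H$ and whose leaves carry labels in $\{0,1\}$. A tree $T$ *errs* at $x$ if $T(x)\ne c(x)$. Its loss under a distribution $P$ is $L_P(T)=P(T\ne c)$. We write $\operatorname{depth}(\varepsilon\mid P)$ for the least depth of a tree with $L_P(T)\le\varepsilon$, and set it to $\infty$ if there is no such tree.

A tree of depth at most $d$ has at most $2^d-1$ internal nodes. The majority vote of $r$ such trees is computed by a tree of depth at most $rd$: evaluate them one after another, and label each leaf by the majority outcome, breaking ties arbitrarily.

## 4. Approximability and Interpretability

**Definition 1 (Approximability).** We call $c$ *approximable* by $\mathcal H$ if $\operatorname{depth}(\varepsilon\mid P)<\infty$ for all $P$ and all $\varepsilon>0$.

**Definition 2 (Interpretability).** Let $f\colon(0,1]\to\mathbb N$. We call $c$ *interpretable* by $\mathcal H$ at depth rate $f$ if every $P$ has a threshold $\varepsilon_P\in(0,1]$ such that
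$$\operatorname{depth}(\varepsilon\mid P)\le f(\varepsilon)\qquad\text{whenever }0<\varepsilon\le\varepsilon_P .$$
If $\varepsilon_P=1$ works for every $P$, we call $c$ *uniformly interpretable* at that rate. When no rate is named, we mean that some rate exists.

Uniform interpretability implies interpretability. Interpretability implies approximability, because $\operatorname{depth}(\varepsilon\mid P)$ is nonincreasing in $\varepsilon$.

## 5. A Short Proof of the Trichotomy

**Theorem 3 (Interpretability trichotomy; Bressan et al., 2024).** *If $\mathrm{VC}(\mathcal H)<\infty$, each concept $c$ falls under exactly one of these cases:*

1. *$c$ is not approximable by $\mathcal H$;*
2. *$c$ is approximable by $\mathcal H$, but not interpretable;*
3. *$c$ is uniformly interpretable by $\mathcal H$ at a constant depth rate.*

*If $\mathrm{VC}(\mathcal H)=\infty$, the same holds with the third case changed to:*

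(3′) *$c$ is uniformly interpretable by $\mathcal H$ at depth rate $O(\log(1/\varepsilon))$.*

*In both settings, each of the three cases occurs.*

The proof has three steps. Step 1 finds a depth $d$ that achieves a small fixed loss under every distribution. Step 2 builds a list of trees of depth at most $d$ such that, at most points, at least three quarters of them are correct. Step 3 selects a constant number of these trees whose majority is correct at *all* of those points.

**Proof of Theorem 3.** The implications in Section 4 show that the cases are mutually exclusive. If neither (1) nor (2) holds, then $c$ is interpretable at some rate $f$. We assume this and derive (3′), and then (3) for VC classes.

**Step 1: a fixed accuracy.** We claim that there is $d\in\mathbb N$ with
$$\operatorname{depth}(1/256\mid Q)\le d\qquad\text{for every distribution }Q. \tag{A}$$
Suppose not. For each $n\ge1$, put $\varepsilon_n=2^{-n}/256$ and choose $Q_n$ with $\operatorname{depth}(1/256\mid Q_n)>f(\varepsilon_n)$. Let $P=\sum_{n\ge1}2^{-n}Q_n$, and take $n$ with $\varepsilon_n\le\varepsilon_P$. Some tree $T$ of depth at most $f(\varepsilon_n)$ has $L_P(T)\le\varepsilon_n$. Then $L_{Q_n}(T)\le2^nL_P(T)\le1/256$, contradicting the choice of $Q_n$.

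**Step 2: logarithmic depth.** Fix any $P$ and any $\varepsilon\in(0,1)$; for $\varepsilon=1$ a single leaf suffices. Let $k=\lceil\log_2(1/\varepsilon)\rceil$. We choose trees $T_1,\dots,T_k$ of depth at most $d$ in turn.

Let $N_t(x)$ be the number of trees among $T_1,\dots,T_t$ that err at $x$. Put $W_t=\mathbb E_P[256^{N_t}]$, so that $W_0=1$. Let $P_t$ have density $256^{N_t}/W_t$ with respect to $P$, and use (A) to choose $T_{t+1}$ with $L_{P_t}(T_{t+1})\le1/256$. Then
$$W_{t+1}=W_t\bigl(1+255\,L_{P_t}(T_{t+1})\bigr)\le2W_t .$$
Let $G=\{x:N_k(x)\le k/4\}$. Outside $G$ we have $256^{N_k}>4^k$, so Markov's inequality gives
$$P(X\setminus G)\le W_k/4^k\le2^{-k}\le\varepsilon. \tag{B}$$
The majority vote of $T_1,\dots,T_k$ is correct on $G$. Hence $\operatorname{depth}(\varepsilon\mid P)\le d\lceil\log_2(1/\varepsilon)\rceil$, which proves (3′).

**Step 3: constant depth.** Now suppose $\mathrm{VC}(\mathcal H)\le v$ for some $v\in\mathbb N$, and put $D=2^{v+1}$. By Lemma 4 below, any $n$ hypotheses take at most $(n+1)^D$ joint values on $X$.

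Given $2m$ trees of depth at most $d$, the *error pattern* of a point $x$ records which of them err at $x$. It is determined by $c(x)$ and by the values at $x$ of fewer than $2^{d+1}m$ hypotheses. The number of error patterns is therefore at most
$$\Pi(m)=2\,(2^{d+1}m)^D .$$
Since $\Pi$ is a polynomial and $3/4>2^{-1/2}$, we can fix $m\ge1$, depending only on $d$ and $v$, such that
$$(3/4)^m>\Pi(m)\,2^{-m/2}. \tag{C}$$

We claim that one can pick $m$ trees from $T_1,\dots,T_k$, allowing repetitions, so that fewer than $m/2$ of them err at each point of $G$. Their majority vote has depth at most $md$ and, by (B), loss at most $\varepsilon$. As $md$ depends on neither $P$ nor $\varepsilon$, the claim proves (3).

Suppose the claim is false. Draw $S_1,\dots,S_m,S'_1,\dots,S'_m$ independently and uniformly from the list $T_1,\dots,T_k$. Call $x\in X$ a *witness* if at least $m/2$ of the $S_i$ err at $x$ and none of the $S'_i$ does. Let $p$ be the probability that a witness exists.

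*Lower bound.* Condition on $S_1,\dots,S_m$. Since the claim is false, we can fix $x\in G$ at which at least $m/2$ of them err. The $S'_i$ are correct at $x$ independently, each with probability at least $3/4$. Thus $p\ge(3/4)^m$.

*Upper bound.* After the draw, toss an independent fair coin for each $i$ to decide whether to swap $S_i$ and $S'_i$. This preserves the joint distribution, and hence $p$. Condition on the $2m$ trees as they were before the swaps. A given point can become a witness only if at least $m/2$ pairs contain a tree that errs there. In each such pair, at most one outcome of the coin leaves a correct tree in the primed position. So the point becomes a witness with probability at most $2^{-m/2}$. Points with the same error pattern become witnesses together, and a union bound over patterns gives $p\le\Pi(m)\,2^{-m/2}$.

The two bounds contradict (C). This proves the claim.

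**All cases occur.** Let $X=\mathbb Z$ and $c=\{1,2,\dots\}$.

- For $\mathcal H=\{\emptyset\}$, every tree is constant and has loss $1/2$ under the uniform distribution on $\{0,1\}$. This is case (1).
- For $\mathcal H=\{\{i\}:i\ge1\}$, the trees computing $\{1,\dots,n\}$ show that $c$ is approximable. Now put mass $1/2$ on $0$ and mass $1/(2n)$ on each of $1,\dots,n$. A tree of depth $t$ and loss at most $1/4$ must label $0$ correctly. At least $n-t$ of the points $1,\dots,n$ follow the same path as $0$, which forces $t\ge n/2$. So (A) fails for every $d$, and by Step 1 this is case (2).
- For $\mathcal H=\{c\}$, depth $1$ gives zero loss. This is case (3).

To get examples of infinite VC dimension, add all sets of negative integers to each class. The trees used above remain available. The new hypotheses vanish on the supports of the distributions used above, so the lower bounds persist. We obtain cases (1), (2), and (3′). ∎

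Step 3 used the following classical count, which combines the Sauer–Shelah lemma (Sauer, 1972; Shelah, 1972) with an observation of Assouad (1983). Appendix A gives its proof.

**Lemma 4.** *If $\mathrm{VC}(\mathcal H)\le v$ and $h_1,\dots,h_n\in\mathcal H$, then the vector $(h_1(x),\dots,h_n(x))$ takes at most $(n+1)^{D}$ values as $x$ ranges over $X$, where $D=2^{v+1}$.*

**Remark 5 (The constant).** Inequality (C) holds for some $m=O(2^v(d+v+1))$. The depth in case (3) is therefore $O(2^v\,d\,(d+v+1))$.

**Remark 6 (Any advantage suffices).** Bressan et al. also show that (3) and (3′) follow if bounded depth achieves loss $1/2-\gamma$ under every distribution, for some fixed $\gamma\in(0,1/2)$. To recover this, run Step 2 with base $\lambda=(1+2\gamma)/(1-2\gamma)$ in place of $256$. Then $W_k\le(1+2\gamma)^k$, so
$$P(N_k\ge k/2)\le W_k\,\lambda^{-k/2}\le(1-4\gamma^2)^{k/2}.$$
Hence $c$ is interpretable, and Theorem 3 applies.

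## 6. Optimality of the Rates

Bressan et al. asked whether (3′) can always be strengthened to (3). It cannot. The example below is an infinite version of a familiar integrality-gap instance for set cover. It plays no role in the proof of Theorem 3.

**Theorem 7 (Logarithmic depth can be necessary).** *There are $X$, $c$, $\mathcal H$, and a distribution $P^*$ such that, for all $0<\varepsilon<1/2$,*
$$\log_2\frac1\varepsilon-1\;\le\;\operatorname{depth}(\varepsilon\mid P^*)\;\le\;\sup_P\operatorname{depth}(\varepsilon\mid P)\;\le\;\log_2\frac1\varepsilon+1 .$$

**Proof.** Let $c$ be the set of binary sequences $x$ with $\frac1n\sum_{i\le n}x_i\to\frac12$. Let $X=c\cup\{\mathbf 0\}$ with its Borel $\sigma$-algebra, where $\mathbf 0$ is the zero sequence. Let $\mathcal H$ consist of the coordinate functions.

For the upper bound, fix $P$ and let $k=\lfloor\log_2(1/\varepsilon)\rfloor+1$. Draw $k$ coordinates independently and uniformly from $\{1,\dots,n\}$, and take the depth-$k$ tree computing their OR. It is correct at $\mathbf 0$. At $x\in c$ it errs with probability $(1-\frac1n\sum_{i\le n}x_i)^k$, which tends to $2^{-k}$ as $n\to\infty$. By dominated convergence, its expected loss tends to $2^{-k}P(c)<\varepsilon$. So some such tree has loss at most $\varepsilon$.

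For the lower bound, let $P^*$ return $\mathbf 0$ with probability $1/2$, and a sequence of independent fair bits otherwise. By the strong law of large numbers, the latter lies in $c$ almost surely. A tree of depth $t$ and loss at most $\varepsilon<1/2$ must label $\mathbf 0$ correctly. It then errs at every $x\in c$ that vanishes on the at most $t$ coordinates queried along the path of $\mathbf 0$. Hence $\varepsilon\ge2^{-t-1}$. ∎

A finite version shows that the factor $2^v$ in Remark 5 is also needed. Let $n=2^v$ with $v\ge1$, let $c$ be the vectors in $\{0,1\}^n$ with exactly $n/2$ ones, and let $X=c\cup\{\mathbf 0\}$. The $n$ coordinate functions have VC dimension at most $v$. An OR of eight independent uniformly random coordinates has expected loss at most $1/256$ under any distribution, so (A) holds with $d=8$. Under the uniform distribution and for small enough $\varepsilon$, however, a tree must be correct everywhere. It must then query more than $n/2=2^{v-1}$ coordinates along the path of $\mathbf 0$.

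This contrasts with sample compression, where Cai et al. (2026) recently reduced the exponential dependence on the VC dimension to a near-quadratic one.

## Appendix A. Counting Patterns

**Proof of Lemma 4.** Say that $F\subseteq\{0,1\}^n$ *shatters* $I\subseteq\{1,\dots,n\}$ if its projection onto the coordinates in $I$ is all of $\{0,1\}^I$.

Every $F$ shatters at least $|F|$ sets (Pajor, 1985). This is clear for $n=0$. For $n\ge1$, split $F$ by its last coordinate into $F_0,F_1\subseteq\{0,1\}^{n-1}$. If either part shatters $I$, then so does $F$. If both do, then $F$ also shatters $I\cup\{n\}$. By induction, $F$ shatters at least $|F_0|+|F_1|=|F|$ sets.

Now let $F=\{(h_1(x),\dots,h_n(x)):x\in X\}$, and suppose it shatters a set of $D=2^{v+1}$ coordinates. Rename the corresponding hypotheses $h_B$, with $B$ ranging over the subsets of $\{1,\dots,v+1\}$. For each $j\le v+1$, there is a point $x_j$ such that $h_B(x_j)=1$ exactly when $j\in B$. Then $\mathcal H$ realizes every labeling of $x_1,\dots,x_{v+1}$, contradicting $\mathrm{VC}(\mathcal H)\le v$. So every set shattered by $F$ has size less than $D$, and
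$$|F|\le\sum_{i<D}\binom ni\le(n+1)^D. \qquad ∎$$
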